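# The last iterate of inertial projection and contraction algorithms and a threshold for the relaxation factor

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a variational inequality whose mapping is monotone and $L$-Lipschitz on a Hilbert space. We study the inertial projection and contraction algorithm with step size $\tau<1/L$, in the form whose correction step is projected onto the feasible set. Without constraints, this is the algorithm of Dong, Cho, Zhong and Rassias. We prove that the residual of the last iterate is $O(1/\sqrt N)$ if the relaxation factor $\gamma$ and the bound $\alpha$ on the nondecreasing inertial parameters satisfy $\gamma(1+\tau^2L^2)<2(1-3\alpha)/(1-\alpha)^2$. A larger region is allowed for unconstrained problems. Without inertia, the threshold $2/(1+\tau^2L^2)$ is sharp: for every $\gamma$ strictly between it and $2$, the worst-case residual in infinite dimension is at least of order $N^{-1/2+p}$ for some $p>0$, even without constraints. The upper bound also covers the extragradient method with two different step sizes, in the whole range where it converges for $\tau<1/L$.

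**Keywords** Variational inequality · Projection and contraction algorithm · Inertial algorithm · Extragradient algorithm · Last-iterate convergence

**Mathematics Subject Classification** 47H05 · 65K15 · 90C33

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\to H$ is monotone and $L$-Lipschitz. We seek $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
The quality of a point $x\in C$ is measured by the residual
$$\operatorname{Res}(x)=\operatorname{dist}\big(0,f(x)+N_C(x)\big),$$
where $N_C$ is the normal cone. It equals $\|f(x)\|$ when $C=H$.

Several classical methods for (1) have the form
$$y^k=P_C(x^k-\tau f(x^k)),\qquad x^{k+1}=P_C(x^k-\lambda_k\tau f(y^k)).\tag{2}$$
The choice $\lambda_k=1$ is the extragradient method of Korpelevich [2]. The projection and contraction methods of He [3], Sun [4] and Solodov and Tseng [5] use the adaptive step
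$$\lambda_k=\gamma\beta_k,\qquad\beta_k=\frac{\langle x^k-y^k,d_k\rangle}{\|d_k\|^2},\qquad d_k=x^k-y^k-\tau(f(x^k)-f(y^k)),$$
with a relaxation factor $\gamma\in(0,2)$. The correction step is either the projected one in (2) or $x^{k+1}=x^k-\lambda_kd_k$. The two versions coincide when $C=H$. Cai, Gu and He [6] proved an ergodic rate for both, and their analysis favours $\gamma\in[1,2)$.

Dong, Cho, Zhong and Rassias [1] added inertia to the unprojected version and proved weak convergence. In [1, Remark 3.2] they noted that their proof does not identify a suitable relaxation factor, and they recalled the question of how the inertial parameters affect the speed of convergence.

For the last iterate of the extragradient method, the rate is known. Golowich et al. [7] obtained $\operatorname{Res}(x^N)=O(1/\sqrt N)$ for $C=H$ under an additional smoothness assumption, together with a matching lower bound. Gorbunov, Loizou and Gidel [8] removed that assumption, and Cai, Oikonomou and Zheng [9] allowed constraints. See [10] for refinements and [11] for adaptive choices of $\tau$. Anchoring gives faster rates [14], but leads to different algorithms.

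The proofs in [8, 9] show that the residual decreases at every step, and this relies on $\lambda_k=1$. The computations in [8] show that the decrease can fail when the two step sizes differ. The restriction is pointed out in [12] and remains in [13]. We know of no earlier $O(1/\sqrt N)$ bound for the last iterate of (2) on general monotone problems with unequal steps or with the step $\gamma\beta_k$.

We prove the following for $\tau L<1$.

* The inertial form of (2) has the last-iterate rate $O(1/\sqrt N)$ on every closed convex set, in an explicit region of parameters (Theorem 3.1). Without inertia the condition is $\gamma<2/(1+\tau^2L^2)$, both for $\lambda_k=\gamma\beta_k$ and for $\lambda_k=\gamma$.
* If $2/(1+\tau^2L^2)<\gamma<2$, the projection and contraction method without inertia is slower in the worst case by a power of $N$. This already happens when $C=H$ is infinite dimensional (Theorem 4.1).

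Thus the interval $(0,2)$, on which the method converges, contains a threshold at which the exponent of the last iterate changes.

The upper bound comes from showing that a residual-type quantity never exceeds a fixed multiple of any of its earlier values. We compare the trajectory with its own time shifts, as is classical for monotone flows [15]. The shifts are then averaged over many time scales, and on a suitable scale the contraction inequality can be applied in a frame that moves with the mean velocity. Above the threshold, the adaptive step can sustain an oscillation in that frame. The lower bound uses this oscillation to increase the velocity.

## 2 Preliminaries

Let $\pi$ be a probability measure, let $a,b$ be square integrable $H$-valued functions, and put $\Lambda(s,t)=\langle a(s)-a(t),b(s)-b(t)\rangle$. Expanding gives
$$\Big\langle a(t)-\int a\,d\pi,\ b(t)-\int b\,d\pi\Big\rangle=\int\Lambda(s,t)\,d\pi(s)-\frac12\iint\Lambda\,d\pi\,d\pi.\tag{3}$$

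The next lemma is a form of the transportation formula for enlargements of monotone operators [17]; see also [16].

**Lemma 2.1** *Let $F:H\to H$ be monotone and $1$-Lipschitz. Let $\pi$ be a probability measure on $H$ with finite second moment and mean $\bar y$. Then*
$$\Big\|F\bar y-\int F\,d\pi\Big\|^2\le2\iint\langle Fy-Fy',y-y'\rangle\,d\pi(y)\,d\pi(y').$$

*Proof* Denote the double integral by $I$, and put $\bar F=\int F\,d\pi$ and $\zeta=F\bar y-\bar F$. By (3) and monotonicity, $\langle Fx-\bar F,x-\bar y\rangle\ge-I/2$ for all $x$. At $x=\bar y-\zeta/2$ the left side is at most $-\|\zeta\|^2/4$. □

**Lemma 2.2** *Let $0<\sigma<1$, $\|e\|\le\sigma\|u\|$, $\langle e,u\rangle\ge0$ and $d=u-e$. Then*
$$\langle d,u\rangle\ge\frac{\|d\|^2}{1+\sigma^2},\qquad\langle d,u\rangle\ge(1-\sigma)\|u\|^2.$$

*Proof* We have $(1+\sigma^2)\langle d,u\rangle-\|d\|^2=\sigma^2\|u\|^2-\|e\|^2+(1-\sigma^2)\langle e,u\rangle\ge0$. The second inequality follows from the Cauchy–Schwarz inequality. □

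For a nondecreasing sequence $\{\alpha_k\}\subset[0,\alpha]$ with $\alpha<1$, put
$$\Gamma=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2},\qquad T_k=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots.$$
Then $T_k=1+\alpha_{k+1}T_{k+1}$ and $1\le T_k\le1/(1-\alpha)$. These quantities, and the computation below, come from the analysis of relaxed inertial methods by Attouch and Cabot [18].

**Lemma 2.3** *There is $K=K(\alpha)$ such that, whenever $p_{k+1}=\alpha_kp_k-s_k$ in $H$ and $n\ge0$,*
$$\sum_{k=0}^nT_k\Big(\frac{\|s_k\|^2}{\Gamma}+\alpha_k(T_k-1)\langle s_k,p_k\rangle-\frac{T_k}2\|s_k\|^2\Big)\ge-K\|p_0\|^2.$$

*Proof* Put $\rho=2/\Gamma-1=\alpha(1+\alpha)/(1-\alpha)^2$. Twice the $k$th term equals
$$T_k\big(\rho\|s_k\|^2+(T_k-1)(\alpha_k^2\|p_k\|^2-\|p_{k+1}\|^2)\big).$$
Since $\|s_k\|^2\ge(1-\alpha_k)(\|p_{k+1}\|^2-\alpha_k\|p_k\|^2)$, this is at least $a_k\|p_{k+1}\|^2-b_k\|p_k\|^2$, where
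$$a_k=T_k\big(\rho(1-\alpha_k)-(T_k-1)\big)\ge0,\qquad b_k=\alpha_kT_k\big(\rho(1-\alpha_k)-\alpha_k(T_k-1)\big).$$
From $\alpha_{k+1}T_{k+1}=T_k-1$ and $\alpha_k\le\alpha_{k+1}$ we get
$$a_k-b_{k+1}\ge\rho(1-\alpha_{k+1})-(T_k-1)(1+\alpha_{k+1})\ge0.$$
Summing over $k$ proves the lemma. □

**Lemma 2.4** (Kirszbraun–Valentine [19]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

## 3 The inertial algorithm and its last iterate

Put $F=\tau f$ and $\sigma=\tau L$.

**Algorithm 3.1** *Choose $x^{-1}=x^0\in H$. For $k\ge0$ compute*
$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ y^k=P_C(w^k-Fw^k),\\ x^{k+1}=P_C(w^k-\lambda_kFy^k).\end{cases}$$

We use the notation
$$u_k=w^k-y^k,\quad e_k=Fw^k-Fy^k,\quad d_k=u_k-e_k,\quad\beta_k=\langle u_k,d_k\rangle/\|d_k\|^2,$$
with $\beta_k=1$ if $d_k=0$.

**Condition 3.1** The mapping $f$ is monotone and $L$-Lipschitz on $H$, the solution set $SOL(C,f)$ of (1) is nonempty, and $0<\sigma<1$.

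**Condition 3.2** The sequence $\{\alpha_k\}\subset[0,\alpha]$ is nondecreasing, $\alpha<1$, and
$$0<\underline\lambda\le\lambda_k\le\gamma\max\{1,\beta_k\}.$$

**Condition 3.3** One of the following holds:

(A) $\gamma(1+\sigma^2)<4(1-1/\Gamma)=\dfrac{2(1-3\alpha)}{(1-\alpha)^2}$;

(B) $C=H$ and $\gamma(1+\sigma^2)<\Gamma=\dfrac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}$.

By Lemma 2.2, $1/(1+\sigma^2)\le\beta_k\le1/(1-\sigma)$. Hence Condition 3.2 admits both $\lambda_k=\gamma\beta_k$ and $\lambda_k=\gamma$. The first choice with $C=H$ is Algorithm 3.1 of [1]. Since $4(1-1/\Gamma)\le\Gamma$, we have $\gamma<\Gamma$ in both cases of Condition 3.3.

The three conditions are assumed throughout this section. The letter $K$ denotes positive constants that depend only on $\sigma,\alpha,\gamma,\underline\lambda$. In the lemmas we allow $x^{-1}\ne x^0$, so that they apply to every tail of a run.

### 3.1 Basic estimates

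Put
$$v_k=\frac{w^k-x^{k+1}}{\lambda_k},\qquad\delta_k=x^k-x^{k-1},\qquad R_k^2=\|u_k\|^2+\|v_k\|^2+\|\delta_k\|^2.$$
Then $\delta_{k+1}=\alpha_k\delta_k-\lambda_kv_k$. The two projections give
$$d_k=Fy^k+n_k,\quad n_k\in N_C(y^k),\qquad v_k=Fy^k+m_k,\quad m_k\in N_C(x^{k+1}).$$
As in [16], set $\varepsilon_k=\langle m_k,x^{k+1}-y^k\rangle\ge0$. Then
$$\varepsilon_k\le\langle m_k-n_k,x^{k+1}-y^k\rangle=\langle v_k-d_k,u_k-\lambda_kv_k\rangle\le KR_k^2.\tag{4}$$

We state the contraction inequality in a form that tolerates errors.

**Lemma 3.1** *Fix $k$, and write $\lambda=\lambda_k$ and $\bar\beta=\max\{1,\beta_k\}$. Let $\omega,U,D\in H$ and $\varepsilon,\varrho\ge0$ satisfy*

(a) $\langle D,U\rangle\ge\bar\beta\|D\|^2/(1+\sigma^2)-\varrho$;

(b) $\langle D,U\rangle\ge(1-\sigma)\|U\|^2-\varrho$;

(c) $\varepsilon\le\langle\omega-D,U-\lambda\omega\rangle+\varrho$;

(d) $\|\omega-D\|^2\le\varrho$ *if $C=H$.*

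*Then*
$$\langle\omega,U\rangle-\varepsilon-\frac\lambda\Gamma\|\omega\|^2\ge K^{-1}\big(\|\omega\|^2+\|U\|^2+\varepsilon\big)-K\varrho.$$

*Proof* By (a) and (c), the left side is at least
$$\frac{\bar\beta}{1+\sigma^2}\|D\|^2-\lambda\langle D,\omega\rangle+\lambda\Big(1-\frac1\Gamma\Big)\|\omega\|^2-2\varrho.$$
Recall that $\underline\lambda\le\lambda\le\gamma\bar\beta$. Under (A), this quadratic form is uniformly positive definite. Under (B), it is uniformly positive definite on the subspace $D=\omega$, and (d) applies. In both cases the expression is at least $K^{-1}(\|D\|^2+\|\omega\|^2)-K\varrho$. Finally, (b) and (c) give $\|U\|^2+\varepsilon\le K(\|D\|^2+\|\omega\|^2+\varrho)$. □

We now pass to continuous time. Let $t_0=0$, $t_{k+1}=t_k+T_k\lambda_k$ and $I_k=[t_k,t_{k+1})$. The lengths of these intervals lie between $K^{-1}$ and $K$. Dropping the index of a sequence denotes the associated step function, so that $v(t)=v_k$ and $y(t)=y^k$ on $I_k$, and so on. For $t\in I_k$ we also put
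$$\xi(t)=x^{k+1},\qquad q(t)=Fy^k,\qquad z(t)=x^k+\alpha_kT_k\delta_k-(t-t_k)v_k.$$
The recursions for $T_k$ and $\delta_k$ show that $z$ is continuous. We have $z'=-v$ for $t>0$, and
$$g(t):=z(t)-y(t)=u_k+\alpha_k(T_k-1)\delta_k-(t-t_k)v_k.\tag{5}$$
For $t<0$, all these functions are given their values at $t=0$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1(0,\infty)$ and $L^2(0,\infty)$.

The affine function $\psi_s(x)=\langle m(s),\xi(s)-x\rangle$ is nonnegative on $C$. Hence all three terms of
$$S(s,t)=\langle q(s)-q(t),y(s)-y(t)\rangle+\psi_s(y(t))+\psi_t(y(s))$$
are nonnegative. Since $v=q+m$,
$$\langle v(s)-v(t),y(s)-y(t)\rangle=S(s,t)-\varepsilon(s)-\varepsilon(t).\tag{6}$$

**Lemma 3.2** *For $x^*\in SOL(C,f)$ we have*

(i) $\sum_{k\ge0}R_k^2\le K(\|x^0-x^*\|^2+\|\delta_0\|^2)$;

(ii) $R_k\le K(k+1)^{3/2}R_0$.

*Proof* By Lemma 2.2 and (4), Lemma 3.1 applies to $(\omega,U,D,\varepsilon)=(v_k,u_k,d_k,\varepsilon_k)$ with $\varrho=0$. Combine it with (5) and with Lemma 2.3 for $p_k=\delta_k$. The recursion for $\delta_k$ controls $\sum\|\delta_k\|^2$ by $\|\delta_0\|^2+\sum\|v_k\|^2$. We obtain
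$$X_n^2:=\sum_{k=0}^nR_k^2\le K\Big(\int_0^{t_{n+1}}(\langle v,g\rangle-\varepsilon)\,dt+K\|\delta_0\|^2\Big).$$
For every $x\in H$, the relation $z'=-v$ gives
$$\int_0^{t_{n+1}}\big(\langle v,g\rangle+\langle v,y-x\rangle\big)\,dt\le\tfrac12\|z(0)-x\|^2.$$

For $x=x^*$ we have $\langle q,y-x^*\rangle\ge0$ and $\langle m,y-x^*\rangle\ge-\varepsilon$. This proves (i).

For $x=y^0$, (6) gives $\langle v,y-y^0\rangle\ge-\varepsilon-\varepsilon_0-R_0\|y-y^0\|$. Also $\|y^k-y^0\|\le K\sqrt{n+1}\,X_n$ for $k\le n$. Therefore
$$X_n^2\le K(n+1)R_0^2+K(n+1)^{3/2}R_0X_n,$$
which proves (ii). □

The main task is to bound the total oscillation
$$\Omega=R_0^2+\sum_{k\ge0}\big(\|u_k-v_k\|^2+\|v_{k+1}-v_k\|^2+\varepsilon_k\big)$$
by $KR_0^2$. It is finite by Lemma 3.2.

**Lemma 3.3** *We can write $g=cv+r$, where $\|r\|_2^2\le K\Omega$ and $c$ is a scalar function with $|c|\le K$. The mean of $c$ on each $I_k$ is at least $c_0:=1-\gamma/\Gamma>0$.*

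*Proof* Let $\lambda_k'=\min\{\lambda_k,\gamma\}$. We first show that
$$(\lambda_k-\lambda_k')\|v_k\|\le K\|u_k-v_k\|\quad\text{if }C=H,\qquad(\lambda_k-\lambda_k')^2\|v_k\|^2\le K\big(\langle e_k,u_k\rangle+\|u_k-v_k\|^2\big)\quad\text{in general}.\tag{7}$$
Only steps with $\beta_k>1$ matter, and for these $\lambda_k-\lambda_k'\le\gamma(\beta_k-1)$. We have $(\beta_k-1)\|d_k\|^2=\langle e_k,d_k\rangle\le\langle e_k,u_k\rangle$. If $C=H$, then $d_k=v_k$ and $e_k=u_k-v_k$, which gives the first bound. The second follows from $\|u_k\|\le K\|d_k\|$ and the boundedness of $\beta_k$.

Because of the second bound, **from here on we enlarge $\Omega$** by the nonnegative summable terms $\langle e_k,u_k\rangle$. In this lemma and in all that follows,
$$\Omega=R_0^2+\sum_{k\ge0}\big(\|u_k-v_k\|^2+\|v_{k+1}-v_k\|^2+\varepsilon_k+\langle e_k,u_k\rangle\big)<\infty.\tag{8}$$

Let $\ell_0=0$ and $\ell_{k+1}=\alpha_k\ell_k+\lambda_k'$, so that $\ell_k\le\gamma/(1-\alpha)$. On $I_k$ put
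$$c(t)=1-\alpha_k(T_k-1)\ell_k-(t-t_k)\lambda_k'/\lambda_k.$$
Its mean is at least $1-\gamma\alpha^2/(1-\alpha)^2-\gamma/(2(1-\alpha))=c_0$. By (5),
$$r=u_k-v_k+\alpha_k(T_k-1)(\delta_k+\ell_kv_k)-(t-t_k)(1-\lambda_k'/\lambda_k)v_k.$$
Moreover,
$$\delta_{k+1}+\ell_{k+1}v_{k+1}=\alpha_k(\delta_k+\ell_kv_k)+\ell_{k+1}(v_{k+1}-v_k)-(\lambda_k-\lambda_k')v_k.$$
Since $\alpha_k\le\alpha<1$, (7) and (8) give $\|r\|_2^2\le K\Omega$. □

We extend $c$ and $r$ to negative times by their values at $0$.

### 3.2 Averaging over the past and the future

For $0<\theta\le1$, let $\pi_t^-$ and $\pi_t^+$ be the probability measures with density $\theta e^{-\theta|t-s|}$ on $s<t$ and on $s>t$, respectively. Let $\pi_t^0$ be the unit mass at $t$. For a function $\varphi$, write $\varphi^\pm(t)=\int\varphi\,d\pi_t^\pm$. Define
$$\omega_\pm=v-v^\pm,\qquad M=\Omega+\theta^{-6}R_0^2,\qquad\mathcal S(\theta)=\int_0^\infty\!\!\int_0^\infty\theta e^{-\theta|t-s|}S(s,t)\,ds\,dt.$$

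By Lemma 3.2(ii) and (6), for $t\ge0$,
$$\|v(t)\|+\|g(t)\|\le K(1+t)^{3/2}R_0,\quad\|z(t)-z(0)\|\le K(1+t)^{5/2}R_0,\quad S(0,t)\le K(1+t)^4R_0^2.$$
Negative times have $\pi_t^-$-mass $e^{-\theta t}$. Hence each contribution of the endpoint $0$, or of negative times, to the integrals below is at most $K\theta^{-5}R_0^2\le K\theta M$. We call these contributions *boundary terms*.

Let $\hat v$ be the unitary Fourier transform of $v\mathbf 1_{t>0}$, and put
$$E(\theta)=\int_{\mathbb R}\frac{\eta^2}{\eta^2+\theta^2}\|\hat v(\eta)\|^2d\eta,\qquad B(\theta)=\int_{\mathbb R}\frac{\theta^2\eta^2}{(\eta^2+\theta^2)^2}\|\hat v(\eta)\|^2d\eta.$$
Then
$$0\le B\le E,\qquad B(\theta)=-\tfrac\theta2E'(\theta).\tag{9}$$
The two averages have Fourier multipliers $\theta/(\theta\mp i\eta)$. By Plancherel's theorem, and after accounting for boundary terms,
$$\big|\|\omega_\pm\|_2^2-E\big|\le K\theta M,\qquad\|v^+-v^-\|_2^2\le K(B+\theta M),\tag{10}$$
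$$\int_0^\infty\!\!\int\|v(s)-v(t)\|^2\,d\pi_t^\pm(s)\,dt\le4E+K\theta M.\tag{11}$$

**Lemma 3.4** *There is $\theta_0>0$, depending only on $\sigma,\alpha,\gamma,\underline\lambda$, with the following property. For $\theta\le\theta_0$ there are functions $\theta_\pm(t)\in[\theta/2,2\theta]$ such that, with*
$$b_-=\theta_-(y^--y),\qquad b_+=\theta_+(y-y^+),$$
*we have*

(i) $\int_0^\infty(\langle\omega_-+\omega_+,g\rangle-2\varepsilon)\,dt\le K\theta M$;

(ii) $\mathcal S(\theta)+E(\theta)\le KM$;

(iii) $\|b_\pm-v^\pm\|_2^2\le K\theta^2M$ *and* $\|\langle\omega_\pm,v^\pm\rangle\|_1\le K\theta M$;

(iv) $\int_0^\infty\iint S\,d\pi_t^i\,d\pi_t^j\,dt\le KM$ *for all* $i,j\in\{-,0,+\}$.

*Proof* Since $z'=-v$ and $v\in L^2$, for $h>0$ we have
$$\int_0^\infty\langle v(t+h)-v(t),z(t+h)-z(t)\rangle\,dt=\tfrac12\|z(h)-z(0)\|^2.$$
Integrate against $\theta e^{-\theta h}dh$. The right side becomes a boundary term. On the left, insert $z=y+g$, use (6) and symmetrize in the two time variables. All integrals converge absolutely, and we get
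$$\tfrac12\mathcal S+\int_0^\infty\big(\langle\omega_-+\omega_+,g\rangle-2\varepsilon\big)\,dt\le K\theta M.\tag{12}$$
In particular, $\mathcal S$ is finite and (i) holds.

Integration by parts gives $\theta(z^--z)=v^--e^{-\theta t}v_0$ and $\theta(z-z^+)=v^+$. By Lemma 3.3,
$$g-g^\pm=(c-c^\pm)v^\pm+\Big[c\,\omega_\pm+\int c(s)\big(v^\pm(t)-v(s)\big)\,d\pi_t^\pm(s)+r-r^\pm\Big].$$
By (10) and (11), the bracket has squared $L^2$ norm at most $K(E+M)$. Take $\theta_\pm=\theta/(1\mp\theta(c-c^\pm))$, which lies in $[\theta/2,2\theta]$ for small $\theta$. Since $y=z-g$,
$$\|b_\pm-v^\pm\|_2^2\le K\theta^2(E+M).\tag{13}$$

Next consider the integrals in (iv). For $i=j=0$ the integrand is $2\varepsilon$. For the pairs $(0,\pm)$, $(-,-)$ and $(+,+)$, integration in $t$ produces a kernel at most $\theta e^{-\theta|s-s'|}$ on positive times. These integrals are therefore at most $K(\mathcal S+M)$. By (3) and (6), the same bound holds for $\|\langle v-v^\pm,y-y^\pm\rangle\|_1$. With (13), this gives
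$$\|\langle\omega_\pm,v^\pm\rangle\|_1\le K\theta(\mathcal S+E+M).\tag{14}$$

Now write
$$\langle\omega_\pm,g\rangle=c\|\omega_\pm\|^2+c\langle\omega_\pm,v^\pm\rangle+\langle\omega_\pm,r\rangle.\tag{15}$$
Inside each $I_k$ we have $\omega_\pm'=\pm\theta\omega_\pm$. Hence $\int_0^\infty c\|\omega_\pm\|^2dt\ge(c_0-K\theta)\|\omega_\pm\|_2^2$. Substituting into (12) yields
$$\tfrac12\mathcal S+2c_0E\le K\theta(\mathcal S+E)+K\sqrt{EM}+KM.$$
For small $\theta_0$ this proves (ii), and (iii) follows from (13) and (14).

It remains to prove (iv) for the pair $(-,+)$. Its kernel is $\theta^2|s-s'|e^{-\theta|s-s'|}\le\theta e^{-\theta|s-s'|/2}$. So (ii), applied with $\theta/2$, gives the bound. □

We take $\theta_0\le1/8$. The next lemma is the contraction inequality in the moving frame.

**Lemma 3.5** *For $\theta\le\theta_0$ we have $\Omega\le K\Delta$, where $\Delta=\sqrt\theta\,M+\sqrt{B(\theta)M}$.*

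*Proof* We use the following terms.

* A vector function is *moderate* if its squared $L^2$ norm is at most $KM$.
* It is *small* if its squared $L^2$ norm is at most $K(\theta M+B)$.
* A scalar function is *negligible* if its $L^1$ norm is at most $K\Delta$.

Since $B\le E\le KM$, small functions are moderate, and the inner product of a small and a moderate function is negligible. We write $\approx$ for equality up to a small function. We write $\simeq$, $\preceq$ and $\succeq$ for relations that hold up to a negligible function.

Put $\omega=\omega_-$ and $U=u-b_-$. By (10) and Lemma 3.4, the functions $\omega_\pm$, $r$ and $U$ are moderate, and
$$b_-\approx v^-\approx v^+\approx b_+,\qquad\langle\omega_\pm,v^\pm\rangle\simeq0.\tag{16}$$

*Step 1: the mapping along long chords.* Apply Lemma 2.1 to the images under $y$ of the measures
$$(1-\theta_-)\pi_t^0+\theta_-\pi_t^-\qquad\text{and}\qquad(1-\theta_--\theta_+)\pi_t^0+\theta_-\pi_t^-+\theta_+\pi_t^+.$$
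Their means are $y+b_-$ and $y+b_--b_+$. In the double integrals, the pair $(0,0)$ contributes nothing and every other pair has weight at most $K\theta$. So the errors are small by Lemma 3.4(iv). Also $F(y+b_--b_+)\approx q$ by (16). With $a=\theta_-(q^--q)$, we obtain
$$F(y+b_-)\approx q+a,\qquad a\approx\theta_+(q-q^+).\tag{17}$$

*Step 2: two orthogonality relations.* Define
$$Q=\xi-y-(1-\lambda)b,$$
where $b=b_+$ if $\lambda\le1$ and $b=b_-$ if $\lambda>1$. Then $Q\approx U-\lambda\omega$, so $Q$ is moderate. Also
$$Q=(\xi-y)+\vartheta(y^\pm-y),\qquad0\le\vartheta\le K\theta,\qquad y^\pm\in C.$$
We have $\langle m,y^\pm-y\rangle=\psi_t(y)-\psi_t(y^\pm)$, whose $L^1$ norm is at most $KM$ by Lemma 3.4(iv). Therefore
$$\langle m,b_\pm\rangle\simeq0,\qquad\langle m,Q\rangle\simeq\varepsilon,\qquad\langle n,Q\rangle\le0.\tag{18}$$

The function $a$ need not be moderate. Nevertheless, we claim that
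$$\langle a,Q\rangle\simeq0,\qquad\langle a,U\rangle\simeq0.\tag{19}$$
For $x\in C$, let
$$\Phi_t(x)=\theta\int\psi_s(x)\,d(\pi_t^-+\pi_t^+)(s)\ge0.$$
By Lemma 3.4(iv), $\Phi_t(y)$ and $\Phi_t(y^\pm)$ are negligible. Since $q=v-m$, (17) gives $\theta_-(m-m^-)+\theta_+(m-m^+)\approx0$. Pairing with $Q$ and using (18), we get
$$\theta_-\langle m^-,Q\rangle+\theta_+\langle m^+,Q\rangle\simeq0.$$
On the other hand,
$$-\langle m(s),Q\rangle=\psi_s(\xi)+\vartheta\psi_s(y^\pm)-(1+\vartheta)\psi_s(y).$$
Hence $\Phi_t(\xi)$ is negligible.

By positivity, $\Phi_t(x)\le e^{\theta|t-t'|}\Phi_{t'}(x)$ for $x\in C$. So the functions equal to $\Phi_t(x^k)$ and $\Phi_t(x^{k-1})$ on $I_k$, $k\ge2$, are negligible as well.

Let $\nu=\theta(m^+-m^-)$. By (17),
$$\nu\approx\theta(q^--q^+)\approx(\theta/\theta_-+\theta/\theta_+)\,a,\tag{20}$$
and the scalar factor lies in $[1,4]$. For $x,x'\in C$ we have $|\langle\nu,x-x'\rangle|\le\Phi_t(x)+\Phi_t(x')$. On $I_k$ with $k\ge2$, both $Q$ and $U$ are combinations, with bounded coefficients, of differences of the points $y,y^\pm,x^{k+1},x^k,x^{k-1}$. The intervals $I_0$ and $I_1$ contribute only boundary terms. This proves (19).

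*Step 3: the difference $e$.* Put $\hat e=Fw-F(y+b_-)$. Since $w-(y+b_-)=U$, (17) gives
$$\|\hat e\|\le\sigma\|U\|,\qquad\langle\hat e,U\rangle\ge0,\qquad\hat e\approx e-a.\tag{21}$$
Average the inequality $\langle Fw-q(s),w-y(s)\rangle\ge0$ against $\pi_t^-$ and multiply by $\theta_-$. This gives
$$\langle e,b_-\rangle\le\theta_-\langle e,u\rangle-\langle a,U\rangle-\langle a,b_-\rangle+\theta_-\int S(s,t)\,d\pi_t^-(s).$$
Each term on the right is negligible. For the first, use (8), and for the second, use (19). For the last two, use (3) and Lemma 3.4(iv). Consequently, by (19) and (21),
$$\langle e,b_-\rangle\preceq0,\qquad\langle e,u\rangle\preceq\langle e,U\rangle\simeq\langle\hat e,U\rangle\le\sigma\|U\|^2.\tag{22}$$

*Step 4: the contraction inequality.* Let $J=\{t>0:\beta(t)>1\}$. Put $D=U-e$ on $J$ and $D=U-\hat e$ elsewhere. On $J$ we have
$$0<(\beta-1)\|d\|^2=\langle e,d\rangle=\langle e,u\rangle-\|e\|^2.$$
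Thus $e\mathbf 1_J$ is moderate, and so is $D$. We verify the hypotheses of Lemma 3.1 with a negligible $\varrho$.

Outside $J$, (a) and (b) follow from (21) and Lemma 2.2. On $J$, (b) follows from (22). For (a) on $J$, note that $D=d-b_-$, and so
$$\langle D,U\rangle=\|D\|^2+(\beta-1)\|d\|^2-\langle e,b_-\rangle.$$
Since $d=v+n-m$,
$$\|d\|^2-\|d-b_+\|^2=\|v\|^2-\|v-b_+\|^2+2\langle n,b_+\rangle-2\langle m,b_+\rangle.$$
Here $\langle n,b_+\rangle\ge0$ and $\langle m,b_+\rangle\simeq0$. By (16), $\|v\|^2\succeq\|\omega\|^2\simeq\|v-b_+\|^2$. Thus $\|d\|^2\succeq\|D\|^2$ on $J$. With (22), this gives $\langle D,U\rangle\succeq\beta\|D\|^2$, which implies (a).

For (c), (21) shows that $v-d\approx\omega-D+a\mathbf 1_{J^c}$. By (18) and (19),
$$\varepsilon\simeq\langle m,Q\rangle\le\langle m-n,Q\rangle=\langle v-d,Q\rangle\simeq\langle\omega-D,U-\lambda\omega\rangle.$$
If $C=H$, then $v=d$ and $\nu=0$. So $a\approx0$ by (20), and (d) follows. Lemma 3.1 now yields
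$$\langle\omega,U\rangle-\varepsilon-\frac\lambda\Gamma\|\omega\|^2\succeq K^{-1}\big(\|\omega\|^2+\|U\|^2+\varepsilon\big).\tag{23}$$

*Step 5: summation.* By (15) and (16), $\langle\omega_+,g\rangle\simeq\langle\omega,g\rangle$. Hence Lemma 3.4(i) gives
$$\int_0^\infty(\langle\omega,g\rangle-\varepsilon)\,dt\le K\Delta.\tag{24}$$

Let $\omega_k=\omega(t_k)$, $p_0=\delta_0$ and $p_{k+1}=\alpha_kp_k-\lambda_k\omega_k$. As step functions, $\omega_k\approx\omega$ and $p_k$ is moderate. We have
$$\delta_k-p_k=-\sum_{j<k}\alpha_{j+1}\cdots\alpha_{k-1}\lambda_j\,v^-(t_j).$$
The weights decay geometrically, and $(v^-)'=\theta\omega$. So replacing each $v^-(t_j)$ by $v^-(t)$, for $t\in I_k$, causes a small error. Therefore (5) becomes
$$g\approx U+\tilde g+\tilde c\,v^-,\qquad\tilde g=\alpha_k(T_k-1)p_k-(t-t_k)\omega_k,$$
with a bounded scalar function $\tilde c$. By (16), $\langle\omega,g\rangle\simeq\langle\omega,U\rangle+\langle\omega_k,\tilde g\rangle$. Lemma 2.3 with $s_k=\lambda_k\omega_k$ gives
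$$\sum_k\int_{I_k}\Big(\langle\omega_k,\tilde g\rangle+\frac{\lambda_k}\Gamma\|\omega_k\|^2\Big)dt\ge-KR_0^2.$$
Combining this with (23) and (24), we obtain
$$\|\omega\|_2^2+\|U\|_2^2+\|\varepsilon\|_1\le K\Delta.$$

This controls every term of (8). Indeed, $u-v\approx U-\omega$ and $v_{k+1}-v_k=\omega_{k+1}-\omega_k+\theta\int_{I_k}\omega$. The terms $\langle e_k,u_k\rangle$ are bounded by (22), and $R_0^2\le\theta^6M$. □

### 3.3 The rate of convergence

**Lemma 3.6** *We have $R_k\le KR_j$ whenever $k\ge j$.*

*Proof* Passing to a tail, we may assume $j=0$. Let $\theta_1<\theta_2\le\theta_0$ be constants to be chosen, and suppose that $\Omega>\theta_1^{-6}R_0^2$. Then $M\le2\Omega$ for $\theta\in[\theta_1,\theta_2]$.

If $\theta_2$ is small enough, Lemma 3.5 gives $\Omega\le KB(\theta)$ on this interval. By (9) and Lemma 3.4(ii),
$$\Omega\log\frac{\theta_2}{\theta_1}\le K\int_{\theta_1}^{\theta_2}B(\theta)\frac{d\theta}\theta\le KE(\theta_1)\le K\Omega.$$
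The last constant does not depend on $\theta_1$, so this is impossible for small enough $\theta_1$. Hence $\Omega\le KR_0^2$.

Now take $\theta=\theta_0$, so that $M\le KR_0^2$. We have $v^-(0)=v_0$ and $(\|v^-\|^2)'=2\theta\langle\omega_-,v^-\rangle$. By Lemma 3.4(iii), $\|v^-(t)\|\le KR_0$ for all $t$. Also $\|\omega_-(t_k)\|\le K\|\omega_-\|_2\le KR_0$. Thus $\|v_k\|\le KR_0$. The same bound follows for $u_k$ from (8), and for $\delta_k$ from its recursion. □

**Theorem 3.1** *Assume Conditions 3.1–3.3. There is a constant $K$, depending only on $\tau L,\alpha,\gamma,\underline\lambda$, such that the iterates of Algorithm 3.1 satisfy*
$$\operatorname{Res}(x^N)+\operatorname{Res}(y^N)\le\frac{K\operatorname{dist}(x^0,SOL(C,f))}{\tau\sqrt N},\qquad N\ge1.$$
*For each fixed run, both residuals are $o(1/\sqrt N)$.*

*Proof* We have $\tau\operatorname{Res}(y^k)\le\|d_k\|\le2R_k$ and
$$\tau\operatorname{Res}(x^{k+1})\le\|Fx^{k+1}+m_k\|\le\|v_k\|+\|u_k-\lambda_kv_k\|\le KR_k.$$
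By Lemmas 3.6 and 3.2(i), for every solution $x^*$,
$$(k+1)R_k^2\le K\sum_{j\le k}R_j^2\le K\|x^0-x^*\|^2.$$
Likewise, $kR_k^2\le K\sum_{j\ge k/2}R_j^2\to0$. □

*Remark 3.1* The steps may be chosen in any way within the bounds of Condition 3.2. For example, any relaxation factor $\gamma'>0$ retains the rate if it is used with the safeguard $\lambda_k=\min\{\gamma'\beta_k,\ \gamma\max\{1,\beta_k\}\}$, where $\gamma$ satisfies Condition 3.3.

## 4 Slow convergence above the threshold

In this section $C=H$, $\alpha_k=0$, $\lambda_k=\gamma\beta_k$ and $0<\sigma<1$. We assume $2/(1+\sigma^2)<\gamma<2$ and fix a number $\lambda$ with
$$\frac2{1+\sigma^2}<\lambda<\gamma.$$
We shall construct a run in which $\gamma\beta_k=\lambda$ at every step.

Complex Hilbert spaces are regarded as real ones, using the real part of the inner product. On a mode where $F$ is multiplication by $\zeta\in\mathbb C$, one step of length $\lambda$ multiplies by
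$$\rho(\zeta)=1-\lambda\zeta(1-\zeta).$$
Constants $K$, and those implicit in $O(\cdot)$, now depend only on $\sigma,\gamma,\lambda$. Constants $K_p$ may also depend on $p$.

The first lemma gives a slowly rotating trajectory whose speed grows polynomially under small perturbations. Property (ii) will allow a monotone mapping to produce these perturbations.

**Lemma 4.1** *Let $0<p\le1/8$ and $N\ge1$. There are a separable Hilbert space $H_s$, a skew operator $G_s$ on it with $\|G_s\|\le\sigma/2$, vectors $x_0,\dots,x_{N+1}$ and $\nu_0,\dots,\nu_N$, and positive numbers $A_0,\dots,A_{N+1}$ with the following properties. Put*
$$u_k=G_sx_k+\nu_k,\qquad y_k=x_k-u_k,\qquad v_k=G_sy_k.$$
*Then, for $0\le j,k\le N$, we have $x_{k+1}=x_k-\lambda v_k$ and*

(i) $\|\nu_k\|+\|u_k-v_k\|+\big|\|v_k\|-A_k\big|+|A_{k+1}-A_k|\le K\sqrt p\,A_k$;

(ii) $\langle\nu_k,x_j-x_k\rangle\le KpA_k^2$ *and* $\langle\nu_k,-x_k\rangle\le KpA_k^2$;

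(iii) $\|x_0\|+A_0\le K_pN^{1/2-p}A_N$.

*Proof* Put $b=\lambda(2-\lambda)\in(0,1]$. For small real $\eta$,
$$\rho(i\eta)^{-1}=e^{a(\eta)+i\psi(\eta)},\qquad a(\eta)=\tfrac b2\eta^2+O(\eta^4),\qquad\psi(\eta)=\lambda\eta+O(\eta^3),$$
with real analytic functions $a$ and $\psi$. Fix an integer $n_0\ge5$ so large that $n_0^{-1/2}\le\sigma/2$, and that these expansions and $\psi'\ge\lambda/2$ hold on $[0,n_0^{-1/2}]$.

*The profile.* Let $\chi_1$ be smooth and nonincreasing, equal to $1$ on $[0,1/10]$ and to $0$ on $[1/5,\infty)$. Let $\chi_2\ne0$ be real and smooth, with support in $(1/5,2/5)$. The function $W(r)=r^{2p-1}e^{br}$ has negative derivative on $(0,1/2]$. Hence
$$\int\chi_1\chi_1'W\,dr<0<-\tfrac12\int\chi_2^2W'\,dr=\int\chi_2\chi_2'W\,dr.$$
Choose $\kappa>0$ so that $h=\chi_1\chi_1'+\kappa^2\chi_2\chi_2'$ satisfies $\int hW\,dr=0$. By continuity in $p\in[0,1/8]$, we have $K^{-1}\le\kappa\le K$.

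For a constant $\Lambda>0$, put $X(r)=\chi_1(r)+\kappa\chi_2(r)e^{-i\Lambda r}$. Then $iX'\overline X=\Lambda\kappa^2\chi_2^2+ih$. Define
$$\begin{aligned}\Psi(t)&=\operatorname{Re}\int_0^\infty i(X'\overline X)(s^2)\,e^{i\lambda ts}s^{4p-2}e^{bs^2}ds\\&=\int_0^\infty\big[\Lambda\kappa^2\chi_2^2(s^2)\cos(\lambda ts)-h(s^2)\sin(\lambda ts)\big]s^{4p-2}e^{bs^2}ds.\end{aligned}$$
The condition $\int hW=0$ says that the sine part has zero derivative at $t=0$. So this part is at most $K\min\{t^2,1\}$ in absolute value.

The cosine part is below its value at $0$ by at least $K^{-1}\Lambda\min\{t^2,1\}$. This follows from Taylor's formula for small $t$, from the Riemann–Lebesgue lemma for large $t$, and from continuity in between. We can therefore fix $\Lambda$, independently of $p$, so that
$$\Psi(t)\le\Psi(0)\quad\text{for all }t,\qquad\Psi(0)\ge K^{-1}.\tag{25}$$

*The trajectory.* Let $n_1=n_0+N$, and define $\eta_0$ by $\eta_0^{4p}=\frac12n_1^{-2p}$. Then $\eta_0^2n_1\le1/16$. Take
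$$H_s=L^2\big([\eta_0,n_0^{-1/2}],\,d\eta/\eta;\ \mathbb C\big),$$
and let $G_s$ be multiplication by $i\eta$. Writing $n=n_1-k$ and $\rho=\rho(i\eta)$, define
$$x_k=\eta^{2p-1}\rho^{-n}X(\eta^2n),\qquad\nu_k=\frac i\lambda\,\eta^{2p}\rho^{1-n}\int_0^1X'(\eta^2(n-l))\,dl,$$
$$A_k^2=\int_{\eta_0}^{n^{-1/2}}\eta^{4p-1}d\eta\ge\frac{n^{-2p}}{8p}.\tag{26}$$
Then $x_{k+1}=\rho x_k+i\lambda\eta\nu_k=x_k-\lambda v_k$.

The function $\nu_k$ is supported where $1/10\le\eta^2n\le1/2$, and $x_k$ vanishes for $\eta^2n\ge1$. For $\eta^2n\le1$ we have $|\rho|^{-2n}|X(\eta^2n)|^2=1+O(\eta^2n)$. Consequently,
$$\|\nu_k\|^2+\|G_s^2x_k\|^2+\big|\|G_sx_k\|^2-A_k^2\big|+|A_{k+1}^2-A_k^2|\le Kn^{-2p}.$$
With (26), this gives (i). For (iii), use $\|x_0\|^2\le K\eta_0^{4p-2}\le K_pN^{1-2p}$, together with $A_0\le A_N$ and $A_N^2\ge n_0^{-2p}/(8p)$.

To prove (ii), put $n'=n_1-j$ and $t=(n-n')/\sqrt n$. Substituting $\eta=s/\sqrt n$ gives
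$$\langle\nu_k,x_j\rangle=\frac{n^{1/2-2p}}\lambda\operatorname{Re}\int Y(s)\,e^{it\sqrt n\,\psi(s/\sqrt n)}\,ds,$$
where
$$Y(s)=is^{4p-2}\rho\,e^{(n+n')a(s/\sqrt n)}\,\overline{X(s^2n'/n)}\int_0^1X'\big(s^2(1-l/n)\big)\,dl.$$
This amplitude is supported in $1/10\le s^2\le1/2$ and vanishes unless $n'\le4n$. Its $C^1$ norm is therefore at most $K$. The derivative of the phase is $t\psi'(s/\sqrt n)$, so one integration by parts bounds the integral by $K/|t|$. By (25), this is at most $\Psi(0)$ once $|t|$ exceeds a constant $t_*$.

For $|t|\le t_*$, the expansions of $a$ and $\psi$ show that the real part of the integral is $\Psi(t)+O(n^{-1/2})$. Thus, for all $j$,
$$\langle\nu_k,x_j\rangle\le\lambda^{-1}n^{1/2-2p}\Psi(0)+Kn^{-2p},$$
while
$$\langle\nu_k,x_k\rangle\ge\lambda^{-1}n^{1/2-2p}\Psi(0)-Kn^{-2p}.$$
By (26), both inequalities in (ii) follow. □

The second lemma supplies an undamped oscillation. It is here that $\lambda>2/(1+\sigma^2)$ is used.

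**Lemma 4.2** *There are a nondegenerate compact interval $I$ and a continuous function $\zeta:I\to\mathbb C$ such that $\operatorname{Re}\zeta>0$, $|\zeta|<\sigma$ and $\rho(\zeta(\phi))=e^{i\phi}$. In $H_f=L^2(I;\mathbb C)$ the following hold.*

(i) *The angles between distinct members of the family $\{e^{ik\phi},\,(1-\zeta)e^{ik\phi}:k\in\mathbb Z\}$ are bounded away from zero.*

(ii) $0<\langle\zeta,\zeta(1-\zeta)\rangle<\frac\lambda2\|\zeta(1-\zeta)\|^2$.

*Proof* We have
$$|\rho(i\sigma)|^2=1+\lambda\sigma^2\big(\lambda(1+\sigma^2)-2\big)>1,$$
whereas $|\rho|<1$ at small positive arguments. So $|\rho|=1$ at some point of the open half-disc $\{\operatorname{Re}\zeta>0,\ |\zeta|<\sigma\}$. This point is not the critical point $1/2$, and a local inverse of $\rho$ gives $\zeta$.

The inner products in (i) depend only on the types of the two functions and on the difference of their indices. They tend to zero as that difference grows. It thus suffices to show that no two members are positive multiples of each other. The only nontrivial case would make $(1-\zeta)\rho(\zeta)^k$ a positive constant on an arc. This rational function would then be constant, although it vanishes at $\zeta=1$.

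The first inequality in (ii) follows from $\operatorname{Re}(1-\zeta)>0$. For the second, $|\rho(\zeta)|=1$ gives
$$\tfrac\lambda2\|\zeta(1-\zeta)\|^2=\langle1,\zeta(1-\zeta)\rangle=\langle\zeta,\zeta(1-\zeta)\rangle+\int_I|1-\zeta|^2\operatorname{Re}\zeta\,d\phi.\qquad\square$$

**Theorem 4.1** *Let $H$ be infinite dimensional, $0<\tau L<1$ and $2/(1+\tau^2L^2)<\gamma<2$. There are $p,c>0$, depending only on $\tau L$ and $\gamma$, with the following property. For every $N\ge1$ there are a monotone $L$-Lipschitz mapping $f:H\to H$ with $f(0)=0$ and a point $x^0\ne0$ such that Algorithm 3.1 with $C=H$, $\alpha_k=0$ and $\lambda_k=\gamma\beta_k$ satisfies*
$$\|f(x^N)\|\ge\frac{c\,\|x^0\|}{\tau N^{1/2-p}}.$$

*Proof* We work in $H_f\oplus H_s$, with orthogonal projections $P_f$ and $P_s$. This is enough, because the space embeds in $H$ and a mapping on it can be composed with the orthogonal projection. The vectors of Lemma 4.1 receive the superscript $s$. We take $p$ sufficiently small, independently of $N$.

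*The iterates.* By Lemma 4.2(ii) and $\lambda<\gamma<2$, there is $r>0$ such that
$$r^2\Big(\langle\zeta,\zeta(1-\zeta)\rangle-\frac\lambda\gamma\|\zeta(1-\zeta)\|^2\Big)+1-\frac\lambda\gamma=0.\tag{27}$$
For real numbers $\iota_k$, define
$$x_k^f=rA_ke^{ik\phi},\quad u_k^f=(1+\iota_k)\zeta x_k^f,\quad y_k^f=x_k^f-u_k^f,\quad v_k^f=\frac{x_k^f-x_{k+1}^f}\lambda.$$
Let $x_k=(x_k^f,x_k^s)$, and define $u_k,y_k,v_k$ in the same way.

By Lemma 4.1(i), $v_k^f=\zeta(1-\zeta)x_k^f+O(\sqrt pA_k)$. The expression $\langle u_k,v_k\rangle-(\lambda/\gamma)\|v_k\|^2$ is affine in $\iota_k$. At $\iota_k=0$ it is $O(\sqrt pA_k^2)$, by (27) and Lemma 4.1(i). Its slope is at least $K^{-1}A_k^2$ for small $p$, by Lemma 4.2(ii). Hence we can choose $\iota_k=O(\sqrt p)$ so that
$$\gamma\langle u_k,v_k\rangle=\lambda\|v_k\|^2>0.\tag{28}$$

*The mapping.* We need a monotone $\sigma$-Lipschitz mapping $F$ with
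$$F(0)=0,\qquad F(x_k)=u_k,\qquad F(y_k)=v_k\qquad(0\le k\le N).\tag{29}$$
Let $G$ act as multiplication by $\zeta$ on $H_f$ and as $G_s$ on $H_s$. For a point $z$ listed in (29), let $\omega(z)$ be its prescribed value minus $Gz$. Put $A(x_k)=A(y_k)=A_k$ and $A(0)=0$. Then
$$\|\omega(z)\|\le K\sqrt p\,A(z),\qquad P_s\omega(x_k)=\nu_k,\qquad P_s\omega(y_k)=0.$$

Let $z,z'$ be two different entries of the list, and let $A=\max\{A(z),A(z')\}$. For small $p$, Lemma 4.2(i) gives
$$\|P_f(z-z')\|\ge K^{-1}A.$$
Lemma 4.1(ii), together with $|\langle\nu_k,u_j^s\rangle|\le K\sqrt pA_kA_j$, gives
$$-\langle\omega(z)-\omega(z'),P_s(z-z')\rangle\le K\sqrt p\,A^2.$$

Fix $\mu>0$ with $\mu\le\min\operatorname{Re}\zeta$ and $\max\{\max|\zeta|,\sigma/2\}+2\mu\le\sigma$. For small $p$, the last three displays imply
$$\|\omega(z)-\omega(z')\|^2-2\mu\langle\omega(z)-\omega(z'),P_s(z-z')\rangle\le\mu^2\|P_f(z-z')\|^2.$$
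This says that $T(z)=\omega(z)/\mu-P_sz$ is nonexpansive on the listed points. Extend $T$ by Lemma 2.4, and put
$$F=G+\mu P_s+\mu T=(G-\mu P_f)+\mu(\mathrm{Id}+T).$$
The first expression shows that $F$ is $\sigma$-Lipschitz and satisfies (29). The second shows that $F$ is monotone.

*The residual.* Run the algorithm for $f=F/\tau$ from $x_0$. By (28) and (29), induction gives $y^k=y_k$, $d_k=v_k$, $\gamma\beta_k=\lambda$ and $x^{k+1}=x_{k+1}$. For small $p$ we have $\|Fx^N\|\ge\|u_N^s\|\ge A_N/2$. By Lemma 4.1(iii), $\|x^0\|\le K_pN^{1/2-p}A_N$. This proves the theorem. □

## 5 Examples

*Example 5.1* Let $C=H=\mathbb R^2$ and $\alpha_k=0$. Let $F$ be $s$ times the rotation by a right angle, where $0<s\le\sigma$. Then
$$\|x^{k+1}\|^2=\Big(1+\lambda_ks^2\big(\lambda_k(1+s^2)-2\big)\Big)\|x^k\|^2.$$

First take $s=\sigma$. A constant step $\lambda_k=\gamma\ge2/(1+\sigma^2)$ does not converge. So, for $\tau L<1$, Theorem 3.1 covers every positive constant second step size with which the extragradient method converges on all problems of the class.

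Next take $s=\sigma/\sqrt{2N}$. The factor above is at least $1-s^2$ for every $\lambda_k$, and therefore
$$\|f(x^N)\|\ge\frac{L\|x^0\|}{2\sqrt N}.$$
As in [7], the exponent $1/2$ cannot be improved without inertia.

*Example 5.2* The experiments in [1] use $\gamma=1.5$ with $\tau L=1/2$ and with $\tau L=1/1.05$. The corresponding thresholds are $1.6$ and approximately $1.049$. Consider the method without inertia on unconstrained monotone problems. With the first pair of parameters it has the worst-case rate $1/\sqrt N$. With the second pair it is polynomially slower in the worst case, although the relaxation factor is the same.

## 6 Conclusions

For $\tau L<1$ and no inertia, the last iterate of the projection and contraction method (2) has the dimension-free rate $1/\sqrt N$ when $\gamma<2/(1+\tau^2L^2)$. It loses a power of $N$ in the worst case when $2/(1+\tau^2L^2)<\gamma<2$. The rate $1/\sqrt N$ persists under nondecreasing inertia in the regions of Condition 3.3.

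We have not decided the case $\gamma=2/(1+\tau^2L^2)$ for the adaptive step, and we do not claim that Condition 3.3 is sharp for $\alpha>0$. When $C\ne H$, Theorem 3.1 concerns the projected correction step, not the unprojected one used in [1]. The constant $K$ and the exponent $p$ have not been optimized.
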